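# Mistakes Speed Up Learning with a User on the Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Wilde, Kulić and Smith, a robot learns which path a user prefers through comparisons that must always include the path the user chose last. We determine what this rule costs. Consider $d$ constraints, $N$ equivalence regions and a user who errs with probability $\varepsilon\le 1/3$. Up to factors polylogarithmic in $N$, $d$ and the path lengths, the worst-case number of queries is $\min\{N,\ d/\sqrt\varepsilon+\sqrt d/\varepsilon\}$. A more accurate user is therefore harder to learn from, and a perfect user can be exponentially harder. The upper bound combines a sorting procedure that needs few mistakes with an inference lemma valid for arbitrary real travel times. The lower bound holds for every learner, even one that picks its own initial path. We also show that the hard environments are those in which some equivalence region has many neighbours.

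## I. Introduction

A robot in a shared workspace has to trade travel time against rules such as speed limits and areas of avoidance. Wilde, Kulić and Smith [1] learn the hidden weights of such rules from pairwise comparisons of paths. Their user is *on the loop*: the robot executes the path that the user preferred last, and this current path is one of the two in the next query. They allow the user to err and study convergence in the limit. We ask how many queries the protocol needs, and how this number depends on the user's accuracy.

For instance, consider an aisle with $d$ consecutive sections. Each section can be crossed by a detour in time $2$ or by a restricted shortcut in time $1$. A separate road bypasses the aisle in time $2d-\frac12$ and is the initial path. Fix a nonempty set $S$ of shortcuts. Suppose that the user's weights are large outside $S$ and slightly below $1-1/(2|S|)$ on $S$. Then the only path better than the road is the one using exactly the shortcuts in $S$. A perfect user chooses the road until that path is shown, so the learner must search through $2^d-1$ possibilities.

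A comparison between two aisle paths would be informative, but the protocol allows it only after the user has left the road by mistake. Mistakes are thus a resource. We show that they always suffice for efficient learning, and we quantify how many are needed.

*Related work:* Active preference learning for robots [1], [2] usually selects queries greedily. The worst-case guarantees closest to ours allow arbitrary pairs. Kane, Lovett, Moran and Zhang [3] introduced the method of sorting a random sample and inferring answers about the remaining items. They analysed it for bounded integer points by a pigeonhole argument, and showed that comparisons can fail to help for real points in three dimensions. Zhang, Tatti and Gionis [4] adapted the method to find an approximately best item. Cohen-Addad et al. [5] find the exact optimum among $N$ points with $O(k\log k\log N)$ comparisons, where $k$ is the *conic dimension*. This is $O(d\log d)$ for Boolean points.

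We use the outer loop of these algorithms, but two obstacles prevent a direct application. Their sorting step compares items that have already lost, which a user on the loop does not permit. Also, travel times are real numbers, and with them the conic dimension can equal $N$ for a single constraint (Appendix B).

Comparing an incumbent with adjacent vertices is the basis of interactive simplex methods [6], [7]. Chen and Frazier [8] use a winner-stays rule as an algorithm for dueling bandits. Doerr and Lengler [9] show that elitist black-box optimizers can be exponentially slower than optimizers that restart, so the qualitative benefit of accepting a worse solution is known. Their algorithms have restricted memory and their separating examples are nonlinear. Here the cost is linear and the learner has unlimited memory. We know of no earlier bounds on the trade-off between queries and mistakes in this protocol.

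*Contributions:* Let $n$ bound the number of edges of any one constraint on a candidate path. We prove that the worst-case number $Q$ of queries satisfies

$$
\frac{c_1F}{\log N}\ \le\ Q\ \le\ c_2\,F\,\log N\,\log^4(dn),
\qquad
F=\min\Big\{N,\ \frac{d}{\sqrt\varepsilon}+\frac{\sqrt d}{\varepsilon}\Big\},
\tag{1}
$$

for absolute constants $c_1,c_2>0$ (Proposition 6). The upper bound has two new ingredients: a way to sort $k$ paths with about $\sqrt k$ mistakes (Section III-B), and an inference lemma independent of the travel times (Section III-C). The lower bound rests on a potential argument (Section IV-B). For each individual environment, we also determine the number of queries from the worst initial path up to a factor polynomial in $d$ and $\log n$ (Proposition 4).

## II. Problem Formulation

### A. Preliminaries

Logarithms are to base 2, and $1/0=\infty$. Following [1], an *instance* consists of a strongly connected multigraph with positive real edge times, a start, a goal, $d$ sets of edges called constraints, and a weight space $W=[0,w^{\max}]^d$. For a simple start–goal path $P$, let $t(P)$ be its time and let $\phi(P)$ count its edges in each constraint. Its cost under the weight $w$ is

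$$
C_w(P)=\phi(P)\cdot w+t(P).
$$

The *equivalence region* $\Omega(P)$ is the polytope of all $w\in W$ for which $P$ has minimum cost. The regions with nonempty interior cover $W$. Let $\mathcal P$ contain one path for each of them, and assume $N=|\mathcal P|\ge2$. Let $n\ge1$ be an integer with $\phi(P)\in\{0,\dots,n\}^d$ for all $P\in\mathcal P$. Distinct members of $\mathcal P$ have distinct vectors $\phi$, so $N\le(n+1)^d$.

A weight is *tie-free* if it gives distinct costs to all members of $\mathcal P$. This excludes finitely many hyperplanes.

**Definition 1 (Neighbours).** Two paths in $\mathcal P$ are *neighbours* if the intersection of their regions has dimension $d-1$. We write $\Delta$ for the largest number of neighbours of a path.

The following elementary facts are proved in Appendix A.

**Lemma 1 (Local optimality).** Let $P\in\mathcal P$.

1. If no neighbour of $P$ is cheaper than $P$ under $w\in W$, then $w\in\Omega(P)$.
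2. For each neighbour $P'$ of $P$, there is a tie-free $w\in W$ under which $P'$ is the only member of $\mathcal P$ cheaper than $P$.

### B. Problem statement

The user has a hidden tie-free weight $w^*\in W$ with optimal path $P^*\in\mathcal P$. Unless stated otherwise, "cheaper" refers to $w^*$. Initially some $P^0\in\mathcal P$ is current. In a *query*, the learner shows another path of $\mathcal P$. The user chooses between it and the current path, and the chosen path becomes current. Independently for each query, the user chooses the more expensive path with probability $\varepsilon\in[0,1/3]$. This is the user of [1] with constant accuracy $p=1-\varepsilon$.

**Problem 1 (Learning on the loop).** Given an instance, $P^0$ and $\varepsilon$, find the least budget $Q$ of queries with which a randomized learner can output $P^*$ with probability at least $2/3$, for every tie-free $w^*$.

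The output need not be the current path. Since $N\ge2$, we always have $Q\ge1$.

## III. Learning from Mistakes

### A. Mistakes as resets

We first separate the useful effect of a mistake from its harmful effect.

**Definition 2 (Reset learner).** A *reset learner* queries a user who never errs. It may also perform *resets*, each of which makes a path of its choice current.

**Lemma 2 (Simulation).** Suppose that a reset learner finds $P^*$ with probability at least $5/6$, using at most $T$ queries and $R$ resets. Then

$$
Q=O\big((T+R/\varepsilon)\log(2+T+R)\big),
$$

where $R/\varepsilon$ is read as $0$ if $R=0$.

*Proof.* Let $\lambda$ be an odd integer. To simulate a query, present the same pair $\lambda$ times and take the majority answer. This is allowed because one member of the pair is always current. Then present the pair at most $\lambda$ more times, until the majority winner is current. By Hoeffding's inequality, this fails with probability $e^{-\Omega(\lambda)}$.

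To reset to $P$, show $P$ until it is chosen, at most $\lceil\lambda/\varepsilon\rceil$ times. Each attempt succeeds with probability at least $\varepsilon$, so this fails with probability at most $e^{-\lambda}$. A suitable $\lambda=O(\log(2+T+R))$ makes the total failure probability at most $1/6$. ∎

### B. Sorting with few resets

Any comparison can be made with one reset and one query. To save resets, we make many useful comparisons while the current path descends from expensive to cheap. Call a reset together with the queries that follow it a *sweep*. Our procedure is a sample sort [10] whose comparisons are scheduled into few sweeps.

**Lemma 3 (Sorting).** Let $k\ge2$ and let $1\le s\le\sqrt k$ be an integer. A reset learner can sort any $k$ paths with an expected number of

$$
O\big((k/s)\log^2k\big)\ \text{resets}\qquad\text{and}\qquad O\big(ks+k\log^2k\big)\ \text{queries}.
$$

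*Proof.* The procedure has three steps.

*Step 1: anchors.* Choose $s$ of the paths uniformly at random and sort them, with one sweep per comparison. Call them $A_1,\dots,A_s$, cheapest first. They divide the other paths into buckets $1,\dots,s+1$, where bucket $i$ lies between $A_{i-1}$ and $A_i$. The first and last buckets are bounded on one side only.

*Step 2: finding the buckets.* Put $g=\lceil2(k/s)\ln k\rceil$. Assign each non-anchor independently and uniformly to one of the groups $1,\dots,g$. We run stages $\tau=2,\dots,g+s$. In stage $\tau$, anchor $A_i$ is tested once against each unplaced member of group $\tau-i$, if that group exists.

For $i>1$, such a member lost to $A_{i-1}$ in the previous stage. So if it beats $A_i$, it is placed in bucket $i$. A path that loses to $A_s$ is placed in bucket $s+1$.

A stage repeats the following sweep until all its tests are done. Reset to $A_s$. Then, for $i=s,\dots,1$:

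- With $A_i$ current, show the paths still to be tested against it in this stage, stopping after the first one that wins.
- If $i>1$, show $A_{i-1}$.

The anchor $A_{i-1}$ always wins, because the current path is either $A_i$ or a member of bucket $i$. Hence the sweep can continue.

*Step 3: sorting the buckets.* Run merge sort in all buckets in parallel. One sweep performs the next comparison $(P,P')$ of every unfinished bucket, going from the most expensive bucket to the cheapest. In the first bucket it resets to $P$ and shows $P'$. In each later bucket it shows $P$, which must win, and then $P'$.

*Counting.* A given set of $g$ consecutive ranks contains no anchor with probability at most $e^{-gs/k}\le k^{-2}$. So with probability at least $1-1/k$, all buckets have fewer than $g$ members. Given such anchors, a fixed group and bucket share at least $y$ paths with probability at most $\binom gy g^{-y}\le1/y!$. There are $O(k\log k)$ such pairs. Hence, with probability at least $1-2/k$, all buckets are smaller than $g$ and every group shares $O(\log k)$ paths with every bucket.

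In Step 2, a sweep that leaves the tests of $A_i$ unfinished places a member of the group being tested in bucket $i$. On the event above, each stage therefore takes $O(\log k)$ sweeps. Since $s\le k/s$, the three steps then take $O((g+s)\log k)=O((k/s)\log^2k)$ sweeps.

In every case, Step 2 takes at most $g+s+k$ sweeps and the whole procedure takes $O(k\log k)$. The exceptional event thus adds $O(\log k)$ to the expectation. Finally, there are at most $ks$ tests in Step 2, and each sweep contains $O(s)$ other queries. ∎

### C. Inference with real travel times

Let $L$ be the least positive integer with $2^L>(Ln+1)^d$, and put $D=2L$. Then

$$
D=O(d\log(2dn)),\qquad \log N<D .
$$

The pigeonhole argument of [3] finds a signed sum of differences that vanishes. Real travel times need not admit one. We cancel only the violation counts, and then show that the remaining constant would have to be both positive and negative.

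**Lemma 4 (Real offsets).** Let $f_i(w)=\phi_i\cdot w+t_i$ for $0\le i\le K$, with $\phi_i\in\{0,\dots,n\}^d$ and $t_i\in\mathbb R$. Suppose that for each $j\in\{1,\dots,K\}$ there is a point $w_j$ such that

- $f_j(w_j)<f_0(w_j)$, and
- the values $f_i(w_j)$ with $i\ne j$ are nondecreasing in $i$.

Then $K<D$.

*Proof.* Suppose $K\ge2L$. Each coordinate of a subset sum of the $L$ vectors $\phi_{2i}-\phi_{2i-1}$, $1\le i\le L$, takes at most $Ln+1$ values. Two distinct subsets therefore have the same sum. Subtracting them gives an index $l\le L$ and coefficients $\alpha_i\in\{-1,0,1\}$ such that

$$
\gamma=(f_{2l}-f_{2l-1})+\sum_{i<l}\alpha_i\,(f_{2i}-f_{2i-1})
\tag{2}
$$

is a constant function.

At both $w_{2l-1}$ and $w_{2l}$ we have $f_0\le f_1\le\dots\le f_{2l-2}$. At these points, the sum over $i<l$ in (2) has absolute value at most $f_{2l-2}-f_0$.

At $w_{2l-1}$ we have $f_{2l}\ge f_{2l-2}$ and $f_{2l-1}<f_0$. Thus $f_{2l}-f_{2l-1}>f_{2l-2}-f_0$, and $\gamma>0$.

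At $w_{2l}$ we have $f_{2l-1}\ge f_{2l-2}$ and $f_{2l}<f_0$. Thus $f_{2l}-f_{2l-1}<-(f_{2l-2}-f_0)$, and $\gamma<0$. This is a contradiction. ∎

**Definition 3 (Domination).** Let $Y\subseteq\mathcal P$ have members $Y_1,\dots,Y_k$, cheapest first. We say that $Y$ *dominates* $P$ if, for all $w\in W$,

$$
C_w(Y_1)\le\dots\le C_w(Y_k)\quad\Longrightarrow\quad C_w(Y_1)\le C_w(P).
$$

Once $Y$ is sorted, domination can be checked by a linear program without further queries. The set $Y$ dominates its own members. The next lemma follows from Lemma 4 by the symmetry argument of [3]–[5].

**Lemma 5 (Halving).** Let $S\subseteq\mathcal P$ be nonempty, and let $Y$ be a uniformly random subset of $S$ of size $\min\{2D,|S|\}$. In expectation, at most half of $S$ is not dominated by $Y$.

*Proof.* We may assume $|S|>2D$. In a set $Z\subseteq S$ of size $2D+1$, call $P$ *exposed* if $Z\setminus\{P\}$ does not dominate $P$. Let $f_0$ be the cost function of the cheapest member of $Z$. Let $f_1,\dots,f_K$ be those of the other exposed members, cheapest first. These functions satisfy the hypotheses of Lemma 4, so $Z$ has at most $D$ exposed members.

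Draw $P$ uniformly from $S\setminus Y$. Given $Z=Y\cup\{P\}$, the path $P$ is uniform in $Z$. It is therefore undominated with probability at most $D/(2D+1)<1/2$. ∎

### D. The algorithm

Algorithm 1 is a reset learner. It is run against the actual user through Lemma 2.

> **Algorithm 1: Learning with few resets**
>
> **Input:** $\mathcal P$, $P^0$, $\varepsilon>0$
>
> 1. Set $S\leftarrow\mathcal P$ and $B\leftarrow P^0$.
> 2. Repeat $\lceil\log(12N)\rceil$ times, stopping early if $S=\emptyset$:
>    - Draw a uniformly random $Y\subseteq S$ of size $\min\{2D,|S|\}$.
>    - Sort the $k$ paths of $Y\cup\{B\}$ by Lemma 3, with $s=\lfloor\min\{\varepsilon^{-1/2},\sqrt k\}\rfloor$.
>    - Let $B$ be the cheapest of them.
>    - Remove from $S$ every path dominated by $Y$.
> 3. Return $B$.

**Proposition 1 (Upper bound).** For every instance, every initial path and $0<\varepsilon\le1/3$,

$$
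Q=O\left(\Big(\frac D{\sqrt\varepsilon}+\frac{\sqrt D}{\varepsilon}\Big)\log N\,\log^3D\right).
$$

*Proof.* No removed path is cheaper than $B$, so the output is $P^*$ if $S$ ends empty. By Lemma 5, the expected final size of $S$ is at most $1/12$. Hence $S$ ends empty with probability at least $11/12$.

Each round has $k\le2D+1$ and $k/s\le2\max\{k\sqrt\varepsilon,\sqrt k\}$. By Lemma 3, the expected numbers of queries and resets are at most

$$
T=O\big(D\min\{\varepsilon^{-1/2},\sqrt D\}\log^2D\,\log N\big),\qquad
R=O\big((D\sqrt\varepsilon+\sqrt D)\log^2D\,\log N\big).
$$

Abort rather than exceed $24T$ queries or $24R$ resets. By Markov's inequality, the success probability remains at least $5/6$. Since $\log N<D$, we have $\log(2+T+R)=O(\log D)$. Lemma 2 gives the claim. ∎

*Remark.* The accuracy in [1] may depend on the pair shown. The proof covers this case whenever all error probabilities lie in $[\varepsilon,1/3]$. The learner needs to know only $\varepsilon$.

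### E. Learning without resets

Showing every path once finds $P^*$ without resets. By Lemma 2,

$$
Q=O(N\log N)\qquad\text{for all }0\le\varepsilon\le1/3.
\tag{3}
$$

When regions have few neighbours, a cutting-plane method does better. We use the centerpoint theorem [11]: for every finite nonempty $Z\subset\mathbb R^d$ there is a point $z\in\operatorname{conv}Z$ such that each closed halfspace containing $z$ contains at least $|Z|/(d+1)$ points of $Z$.

**Proposition 2 (Few neighbours).** From any initial path, a reset learner can find $P^*$ with $O(d(d+\Delta)\log N)$ queries and no resets.

*Proof.* For each ordering of $\mathcal P$ induced by a tie-free weight in $W$, put one such weight in a set $Z$. These orderings correspond to distinct cells of an arrangement of at most $\binom N2$ hyperplanes, so $|Z|\le N^{2d}$. After each round we delete the points of $Z$ that disagree with an answer. The representative of the true ordering is never deleted.

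In a round, take a centerpoint $z$ of $Z$ and a path $P\in\mathcal P$ with $z\in\Omega(P)$. Every halfspace $\{w:C_w(P)\le C_w(P')\}$ contains $z$. So any defeat of $P$ deletes at least a fraction $1/(d+1)$ of $Z$.

Show $P$ unless it is already current, and end the round if it loses. Otherwise $P$ is current, and there are two cases.

1. Some neighbour is cheaper than $P$ on at least half of $Z$. Show it and end the round. Either answer deletes at least a fraction $1/(d+1)$ of $Z$.
2. No neighbour has this property. Show the neighbours until one wins, which deletes at least half of $Z$. If none wins, then $P=P^*$ by Lemma 1.

There are $O(d\log N)$ rounds reaching the second case, each with at most $\Delta+1$ queries. There are $O(d^2\log N)$ other rounds, each with at most two queries. ∎

## IV. Evaluation

We evaluate these algorithms against all possible learners by proving lower bounds. In each constructed environment, an extra edge from the goal to the start makes the graph strongly connected.

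### A. Regions with many neighbours

**Proposition 3 (Waiting for a mistake).** If $P^0$ has $\Delta_0$ neighbours, then $Q\ge\frac15\min\{\Delta_0,1/\varepsilon\}$.

*Proof.* Choose a neighbour $P'$ of $P^0$ uniformly at random, and let $w^*$ be the weight given by Lemma 1, so that $P^*=P'$. Fix the coins of a learner with budget $T\ge1$, and consider the run in which $P^0$ wins every query. This run shows at most $T$ paths and outputs one.

If $P'$ is none of these paths and the user makes no mistake, this is the actual run and its output is wrong. Therefore

$$
\frac23\le\frac{T+1}{\Delta_0}+\varepsilon T\le\frac{3T}{\min\{\Delta_0,1/\varepsilon\}}.\qquad∎
$$

**Proposition 4 (Individual environments).** For every instance and $0\le\varepsilon\le1/3$,

$$
\tfrac15\min\{\Delta,1/\varepsilon\}\ \le\ \max_{P^0}Q\ \le\ O(D^4)\cdot\min\{\Delta,1/\varepsilon\}.
$$

*Proof.* The lower bound is Proposition 3. Since $d\le D$ and $\Delta<N<2^D$, Proposition 1 gives $Q=O(D^4/\varepsilon)$, and Proposition 2 with Lemma 2 gives $Q=O(D^4\Delta)$. ∎

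*Environment 1:* Let $d\ge2$ and $2\le N\le(n+1)^d$. We construct an instance with at most $N$ regions and $\Delta_0\ge N/8$.

The sum of $p^{-2}$ over all primes is below $1/2$, so at least $n^2/2$ pairs in $\{1,\dots,n\}^2$ are coprime. Hence at least $(n+1)^d/8$ vectors in $\{0,\dots,n\}^d$ have greatest common divisor $1$. Choose a set $U$ of them with $N/8\le|U|\le N-1$. No two are parallel.

Take internally disjoint routes $P_u$ for $u\in U\cup\{0\}$, with

$$
\phi(P_u)=u,\qquad t(P_u)=2dn-2\|u\|_1+\|u\|_2 .
$$

Let $w^{\max}=4$, $P^0=P_0$ and $z=(2,\dots,2)$. Then

$$
C_w(P_u)-C_w(P_0)=\|u\|_2-u\cdot(z-w).
$$

At $w=z-u/\|u\|_2$, the paths $P_0$ and $P_u$ tie, and all others are strictly more expensive by the Cauchy–Schwarz inequality. So every $P_u$ with $u\in U$ is a neighbour of $P_0$. Proposition 3 gives

$$
Q\ge\tfrac1{40}\min\{N,1/\varepsilon\}.
\tag{4}
$$

### B. Parallel lanes

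We now show that many mistakes can be necessary.

*Environment 2:* There are $m\ge2$ parallel lanes from start to goal. A lane consists of one *gate* edge followed by $q\ge0$ consecutive pairs of parallel edges. Each of these edges is its own constraint, all edge times are equal, and $w^{\max}=4$. There are $m(2q+1)$ constraints, and $n=1$.

Write $P_{b,u}$ for the path in lane $b$ that makes the choices $u\in\{0,1\}^q$. It is the unique optimum when its own edges have weight $0$ and all others have weight $1$. So there are $m2^q$ regions.

Draw $v_1,\dots,v_m$ uniformly from $[0,1]$, and draw a lane $c$ and a string $u$ uniformly, all independently. Define $w^*$ as follows.

- The gate of each lane $b\ne c$ has weight $1+v_b$.
- The edges of lane $c$ that are not on $P_{c,u}$ have weight $3$.
- All other edges have weight $0$.

To break ties, add $\eta2^j$ to the second edge of the $j$th pair in every lane. Choose $\eta>0$ so that $\eta2^{q+1}$ is smaller than $1/2$ and than every gap between the $v_b$.

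In the resulting order, $P^*=P_{c,u}$ comes first. The lanes $b\ne c$ follow in order of $v_b$, each with a fixed internal order. The remaining paths of lane $c$ come last. Thus the optimum is hidden in the lane that looks worst. The order does not depend on $v_c$.

**Lemma 6 (Queries against resets).** Consider a reset learner that begins with a reset and never uses more than $T$ queries and $R$ resets. Put $M=\min\{T,Rm\}$. The probability that it ever shows or resets to $P^*$ is at most

$$
\frac{2T}{m2^q}+\frac{2R+4\sqrt{2RM}}{m}.
$$

*Proof.* Fix the learner's coins. We first analyse a *reference run*, in which all $m$ lanes are ordered by the $v_b$ and have the fixed internal order. This run is independent of $(c,u)$.

*The reference run.* The *level* $h$ is the value $v_b$ of the current path's lane. A lane is *fresh* until one of its paths becomes current. For a fresh lane $b$, let $\ell_b$ be the highest level at which it has been shown, or $0$ if it has not been shown.

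Condition on the past and on the values of all lanes that are no longer fresh. The values of the fresh lanes are then independent and uniform on the intervals $[\ell_b,1]$. This follows by induction, because showing a fresh lane $b$ either ends its freshness or reveals only that $v_b>h$.

Give a query that shows a fresh lane $b$ the *stake* $x=\max\{h-\ell_b,0\}$. All other queries have stake $0$. If $x>0$, the conditional expected decrease of the level is

$$
\int_{\ell_b}^{h}\frac{h-v}{1-\ell_b}\,dv\ \ge\ \frac{x^2}{2}.
$$

Within a sweep the level never rises, and it falls by at most $1$ in total. Summing over all queries gives $\mathbb E\sum x^2\le2R$.

Each lane has at most one positive stake per sweep, since afterwards it is no longer fresh or satisfies $\ell_b\ge h$. So at most $M$ stakes are positive. By the Cauchy–Schwarz and Jensen inequalities,

$$
\mathbb E\sum x\le\sqrt{2RM}.
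\tag{5}
$$

Call a lane *probed* if the learner resets to it, or shows it while it is fresh and $h>1/2$. The stakes of a lane add up to the highest level at which it was shown while fresh. A lane probed in the second way therefore has total stake above $1/2$. By (5), the expected number of probed lanes is at most $R+2\sqrt{2RM}$.

*The actual run.* Let $\mathcal E$ be the event that the actual run shows or resets to $P_{c,u}$. Suppose that $v_c>1/2$, and that the reference run neither probes lane $c$ nor shows $P_{c,u}$. In the reference run, lane $c$ then stays fresh: it is shown only at levels $h\le1/2$, and it always loses.

The paths shown from lane $c$ also lose under $w^*$, and all other answers agree. The two runs therefore coincide, and $\mathcal E$ fails. Since $\mathcal E$ is independent of $v_c$,

$$
\tfrac12\Pr(\mathcal E)=\Pr(\mathcal E,\ v_c>\tfrac12)\le\frac{R+2\sqrt{2RM}}m+\frac T{m2^q}.\qquad∎
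$$

**Proposition 5 (Lower bound).** Let $m\ge4096$ and $0\le\varepsilon\le1/3$. In Environment 2, even if the learner chooses the initial path,

$$
Q\ \ge\ \frac1{768}\min\Big\{m2^q,\ \frac m{\sqrt\varepsilon}+\frac{\sqrt m}{\varepsilon}\Big\}.
$$

*Proof.* We turn a successful learner with budget $T\ge1$ into a reset learner. First reset to the initial path. Pass each query to the perfect user. With probability $\varepsilon$, simulate a mistake by resetting to the loser and reporting it as the winner. Abort rather than simulate more than $6\varepsilon T$ mistakes. At the end, show the output unless it is current.

By Markov's inequality, the probability of aborting is at most $1/6$. So the reset learner shows or resets to $P^*$ with probability at least $1/2$. It uses at most $T+1$ queries and $R=1+\min\{T,\lfloor6\varepsilon T\rfloor\}$ resets. With $M=\min\{T+1,Rm\}$ we have $R\le M$, and Lemma 6 gives

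$$
\frac12\le\frac{4T}{m2^q}+\frac{8\sqrt{RM}}m .
$$

Hence $T\ge m2^q/16$ or $RM\ge m^2/1024$. In the first case we are done.

In the second case, $M\le Rm$ gives $R\ge\sqrt m/32\ge2$. It follows that $R\le2(R-1)\le12\varepsilon T$, so $\varepsilon>0$ and $T\ge\sqrt m/(384\varepsilon)$. Also $M\le2T$ gives $24\varepsilon T^2\ge m^2/1024$, so $T\ge m/(157\sqrt\varepsilon)$. Averaging the two bounds proves the claim. ∎

### C. The worst-case number of queries

**Proposition 6 (Main result).** Let $d\ge2$, $n\ge1$, $2\le N\le(n+1)^d$ and $0\le\varepsilon\le1/3$. Consider all instances with $d$ constraints, violation counts at most $n$ and at most $N$ regions, together with all initial paths. The largest value of $Q$ among them satisfies (1).

*Proof.* The upper bound follows from Proposition 1, (3) and $D=O(d\log(dn))$. For the lower bound, put

$$
m=\min\{N,\lfloor d/(3\log N)\rfloor\}.
$$

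If $m\ge4096$, use Environment 2 with $q=\lfloor\log(N/m)\rfloor$. It has between $N/2$ and $N$ regions and at most $3m\log N\le d$ constraints. Add empty constraints to reach $d$. Proposition 5 gives $Q=\Omega(N)$ if $m=N$. Otherwise $m=\Omega(d/\log N)$, and it gives $Q=\Omega(F/\log N)$.

If $m<4096$, then $N=O(1)$ or $d=O(\log N)$. In both cases

$$
F\le\min\{N,2d/\varepsilon\}=O(\log N)\cdot\min\{N,1/\varepsilon\},
$$

and (4) gives the claim. ∎

## V. Discussion

*Pairs and rankings:* The restriction to pairs in [1] is justified there by decomposing a ranking into pairwise relations. With a user on the loop, this restriction can cost exponentially many queries. A ranking of the current path and two others reveals the order of an arbitrary pair. Algorithm 1 with ordinary merge sort therefore needs only $O(D\log D\log N)$ such rankings from a perfect user. By (4), pairs can require $\Omega((n+1)^d)$ queries.

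*User models:* The speed-up needs a user who occasionally accepts even a poor path, and the robot then executes that path for a while. A designer may prefer to permit deliberate resets. By Lemmas 3, 5 and 6, about $\sqrt d$ resets are sufficient and in the worst case necessary to avoid exhaustive search, up to polylogarithmic factors in $N$, $d$ and $n$.

Accepting an approximate optimum does not avoid the lower bound. In Environment 2, small edge times and small $\eta$ make every other path more expensive than $P^*$ by an arbitrarily large factor.

*Limitations:* Our bounds count queries, and Algorithm 1 takes the list $\mathcal P$ as input. Given a sampled sublist, as in the experiments of [1], it finds the best listed path with the same guarantee.

The two sides of (1) differ by $O(\log^2N\log^4(dn))$. They determine the dependence on $\varepsilon$ throughout, up to this factor. They determine the exponents of $d$ when $\log N$ and $\log n$ are $d^{o(1)}$. When $N$ is exponential in $d$, a gap polynomial in $d$ remains.

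## VI. Conclusions and Future Work

Keeping the last preferred path in every query makes the worst-case cost of learning $\min\{N,\ d/\sqrt\varepsilon+\sqrt d/\varepsilon\}$, up to logarithmic factors and independently of the travel times. The cost is large only when the user is very accurate and some equivalence region has many neighbours. It remains to determine the correct power of $\log N$, and to treat users whose error probability decays with the cost difference between the two paths.

## Appendix

### A. Proof of Lemma 1

Each facet of $\Omega(P)$ that is not contained in the boundary of $W$ is covered by the finitely many other regions. One of them, say $\Omega(P')$, meets it in dimension $d-1$. The facet is then defined by the inequality $C_w(P)\le C_w(P')$. These inequalities, together with those of $W$, describe $\Omega(P)$. This proves the first part.

For the second part, let $z$ be a relative interior point of $\Omega(P)\cap\Omega(P')$. Suppose that a third path $P''\in\mathcal P$ is optimal at $z$. The affine function $C_w(P'')-C_w(P)$ is nonnegative on the intersection and vanishes at $z$, so it vanishes on the hyperplane spanned by the intersection. Hence it equals $\lambda\,(C_w(P')-C_w(P))$ for some real $\lambda$.

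Optimality of $P$ and $P'$ on their regions gives $0\le\lambda\le1$. The endpoints are excluded because the violation vectors are distinct. But for $0<\lambda<1$, the path $P''$ can be optimal only on that hyperplane, which contradicts $P''\in\mathcal P$.

Thus $P$ and $P'$ are the two cheapest members of $\mathcal P$ near $z$. Any tie-free point of $\Omega(P')$ close enough to $z$ has the required property. ∎

### B. The role of integer violation counts

Lemma 4 does not follow from a bound on the conic dimension. In [5], this is the greatest length of a sequence of points $y_0,y_1,\dots$ in which no $y_j-y_0$ with $j\ge1$ lies in the cone generated by $y_1-y_0,\dots,y_{j-1}-y_{j-2}$. For $d=1$, take $y_i=(\phi,t)=(n-i,(n+1)^i)$ with $0\le i\le n$. For $j\ge2$, the slope of $y_j-y_0$ is steeper than that of every generator, since $(n+1)^j-1>jn(n+1)^{j-2}$. So these points have conic dimension $n+1$, and each has its own region when $w^{\max}$ is large.

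Conversely, time is the only feature that can be left unrestricted.

**Proposition 7 (A second real feature).** Let $d=2$ and $n\ge2$. Suppose that the first violation may be any nonnegative real number, while the second is a count in $\{0,\dots,n\}$. Then finding $P^*$ can require $\Omega(n)$ comparisons, even with arbitrary pairs and a perfect user.

*Proof.* Put $x_i=(2n)^i$, $X=x_n$ and $w^{\max}=X^2$. Take disjoint routes $P_0,\dots,P_n$ with

$$
\phi(P_i)=(2ix_i,\ i),\qquad t(P_i)=nX^2+1+i\,(x_i^2-2x_iX).
$$

For $1\le j\le n$, the weight $w=(X-x_j,\ x_j^2-\eta)$ gives

$$
C_w(P_i)-C_w(P_0)=i\big((x_i-x_j)^2-\eta\big).
$$

At $\eta=0$, these values increase strictly with $i$ over $i\ne j$. Indeed, for $i<i'<j$ we have

$$
i'(x_j-x_{i'})^2\ge i'\big(1-\tfrac1{2n}\big)^2x_j^2>i\,x_j^2 ,
$$

and for $i'>j$ the distance $x_{i'}-x_j$ exceeds $x_j$ and increases with $i'$.

So for small $\eta>0$, the path $P_j$ is optimal and all others are ordered by index. Every comparison that avoids $P_j$ is answered by index. For uniformly random $j$, a learner making $T$ comparisons therefore succeeds with probability at most $(2T+1)/n$. ∎
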